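# Gradient-Based Variable Selection for Arbitrary Interactions under a Nonlinear Latent Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric variable selection is computationally hard when variables act only through high-order interactions. This article shows that a single nonlinear latent factor in the predictors removes much of the difficulty. Let $p$ predictors follow a factor model whose loading functions contain a Matérn-type random component. We prove that a convex gradient-learning classifier recovers the $k$ informative variables of every rule in a large nonparametric class from $n=(2^k\log p)^{O(k)}$ observations. The rule may be chosen after the loadings are drawn, and the selected set is computed in $O(n^2p)$ operations. Every fixed measurable sparse rule is recovered from polylogarithmically many observations, without smoothness, heredity or irrepresentable conditions. A statistical query lower bound, valid for all Hölder loading functions, matches the sample size up to the constant in the exponent. In that model, the largest sparsity that can be handled at polynomial cost is of order $\sqrt{\log p}$, whereas it is bounded under independent predictors or linear factors.

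## 1 Introduction

A nonparametric selection method should find the informative variables whatever the form of their effect, from few observations and at a reasonable cost. The first two requirements are compatible. Comminges and Dalalyan (2012) showed that a search over subsets needs a sample size exponential in the number $k$ of informative variables but only logarithmic in the dimension $p$. The obstacle is computation. With independent predictors the problem contains sparse parities, which cost $p^{\Omega(k)}$ in the statistical query model (Blum et al., 1994; Kearns, 1998). Accordingly, fast kernel methods assume hierarchical interactions (Ruan et al., 2021) or use a power of $p$ observations that grows as the hierarchy fails (Zhu et al., 2025).

Gradient learning replaces the search by a convex program. It fits local linear approximations and penalizes their slopes (Mukherjee and Wu, 2006; Ye and Xie, 2012; Yang et al., 2016). Kang and Shin (2021) developed it for large-margin classifiers. Their theory treats fixed $p$, has convergence exponents of order $1/p$, and assumes penalty weights that already diverge on the noise variables. Their experiments are much more favorable: a pure interaction is found among 50 predictors from 500 observations. Our starting point is a detail of those experiments. All their predictors share a common random summand, that is, a latent factor.

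In this article we determine how much a latent factor can help. In high dimension, the weights of gradient learning localize the factor and nothing else. Each local fit therefore sees the classification rule from a different center, and these centers trace out a curve or surface. We prove that a randomly bent curve exposes every informative variable of every rule to a local linear fit. The resulting sample size is
$$
n=(2^k\log p)^{O(k)},
$$
which is below $p$ for $k\le c\sqrt{\log p}$. We also prove that no Hölder factor structure of fixed dimension allows an efficient statistical query algorithm to do better, and that linear factors leave the cost at $p^{\Omega(k)}$.

Two lines of work are closest to ours. The first concerns linear factor models. Fan and Gu (2024) obtained optimal prediction rates for a nonconvex neural network estimator, and Fan, Wang and Zhao (2024) tested the marginal contribution of a variable given the factors. We ask when such marginal contributions detect all informative variables.

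The second line shows that biased inputs make sparse functions easier to learn (Mossel et al., 2004). In smoothed analysis, the rule is fixed first and the distribution is then perturbed (Kalai et al., 2009; Chandrasekaran and Klivans, 2025; Cornacchia et al., 2025). From the last of these papers we take the idea of applying anti-concentration to a shifted first Hermite coefficient. Guarantees for all rules at once are known for Boolean inputs, from several biased distributions (Arpe and Mossel, 2008) or from a designed training distribution (Medvedev et al., 2026). There the functions of $k$ given variables form a space of dimension $2^k$. For continuous predictors this space is infinite-dimensional, and the analogue of the common biases of Arpe and Mossel is a linear factor, which we show to be insufficient. To our knowledge, the uniform guarantee and the threshold $\sqrt{\log p}$ are both new.

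Section 2 introduces the model and the estimator, and Section 3 explains how to compute the selected set. Section 4 states the results. Section 5 returns to the example of Kang and Shin, and Section 6 concludes. Proofs are in the Appendix.

## 2 Gradient learning under a latent factor

### 2.1 Latent Factor Model

We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of $(X,Y)\in\mathbb R^p\times\{-1,1\}$, where
$$
X=m(U)+W,\qquad E(Y\mid X,U)=\eta(X).\tag{1}
$$
The factor $U$ is unobserved and uniform on $[0,1]^r$, with $r\ge1$ fixed. The error $W$ is independent of $U$. The loading functions $m=(m_1,\dots,m_p)$ and the measurable rule $\eta:\mathbb R^p\to[-1,1]$ are unknown. The goal is to recover the set $S$ of coordinates on which $\eta$ depends, ignoring null sets.

We write $|\cdot|$ for the Euclidean norm and $\|v\|_n=|v|/\sqrt n$ for $v\in\mathbb R^n$. For a multi-index, $|\beta|$ is the sum of its entries. The Hölder seminorm on $[0,1]^r$ is $[\phi]_\theta=\sup_{u\ne v}|\phi(u)-\phi(v)|/\|u-v\|_\infty^\theta$. Define
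$$
D(u,v)=p^{-1/2}|m(u)-m(v)|,\qquad \gamma_\ell(u)=E\{\eta(m(u)+W)W_\ell\}.
$$
For centered errors, $\gamma_\ell(u)$ is the covariance of $Y$ and $X_\ell$ given $U=u$.

### 2.2 Gradient-Based Formulation

Let $K$ be a kernel whose Gram matrix $\mathbf K$ has eigenvalues in $[1/2,2]$. By Gershgorin's theorem, the Gaussian kernel $\exp(-|x-x'|^2/2\sigma^2)$ qualifies if $\sigma^2\le\min_{i\ne j}|x_i-x_j|^2/(2\log 2n)$. Put
$$
f=\sum_i\alpha_{i0}K(\cdot,x_i),\qquad g_\ell=\sum_i\alpha_{i\ell}K(\cdot,x_i),\qquad t_{ij}=f(x_j)+g(x_j)^\top(x_i-x_j).
$$
For a bandwidth $s$, set $w_{jj}=0$ and
$$
w_{ij}=\frac{\exp(-|x_i-x_j|^2/2s^2)}{\sum_{i'\ne j}\exp(-|x_{i'}-x_j|^2/2s^2)},\qquad i\ne j .
$$
With the logistic loss $L(t)=\log(1+e^{-t})$, we consider
$$
\min_{\boldsymbol\alpha_0,\dots,\boldsymbol\alpha_p\in\mathbb R^n}\ \frac1n\sum_{i,j}w_{ij}L(y_it_{ij})+\lambda\sum_{\ell=1}^p\|\boldsymbol\alpha_\ell\|_n,\tag{2}
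$$
and select $\hat S=\{\ell\ge1:\hat{\boldsymbol\alpha}_\ell\ne0\}$.

This is the program of Kang and Shin (2021), with equal penalty weights and an unpenalized $f$. We have omitted the pairs $i=j$ and normalized the weights at each $x_j$, as in Xia et al. (2002). The program does not estimate the factor or the loadings.

## 3 Computing algorithm

Under our conditions, the support of the solution is determined by checking the Karush–Kuhn–Tucker (KKT) conditions once, at $g=0$.

**Algorithm 1.**

1. Compute the weights $w_{ij}$ and the local means $\bar y_j=\sum_iw_{ij}y_i$.
2. For each $\ell$, compute $G^0_\ell\in\mathbb R^n$ with entries $G^0_{j\ell}=\sum_iw_{ij}(y_i-\bar y_j)x_{i\ell}$.
3. Return $\tilde S=\{\ell:\|\mathbf KG^0_\ell\|_n>2\lambda\}$.

This takes $O(n^2p)$ operations. Theorem 1 shows that $\tilde S=\hat S$ with high probability. Any classifier can then be fitted to the selected variables.

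## 4 Asymptotic Analysis

We use the following conditions.

**A1.** The coordinates of $W$ are independent, and $Ee^{tW_\ell}\le e^{t^2/2}$ for all $t$ and $\ell$.

**A2.** For some $\theta\in(0,1]$ and $M\ge1$, we have $[m_\ell]_\theta\le M$ and $[\gamma_\ell]_\theta\le M$ for all $\ell$, and
$$D(u,v)\ge M^{-1}\|u-v\|_\infty-p^{-1/8}\quad\text{for all }u,v.$$

**A3.** $W\sim N(0,I_p)$.

**A4.** $m_\ell=\mu_\ell+\zeta_\ell$, where the $\mu_\ell$ are deterministic with $[\mu_\ell]_\theta\le c_1$. The $\zeta_\ell$ are independent copies of a continuous centered stationary Gaussian field whose spectral density satisfies
$$c_2(1+|\omega|)^{-r-2\nu}\le\psi(\omega)\le c_3(1+|\omega|)^{-r-2\nu}.$$
Here $c_1,c_2,c_3,\nu$ are positive constants and $0<\theta<\min(\nu,1)$.

Condition A2 requires the factor to affect a substantial share of the predictors. Conditions A3 and A4 describe a Gaussian process latent variable model (Lawrence, 2005) with a Matérn-type covariance. The smoothness $\nu$ can be any positive constant, and the amplitude of $\zeta_\ell$ can be any small constant. Small random perturbations of a linear factor model are therefore included. The loadings are drawn once, and the sample is drawn from (1) conditionally on them.

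The first theorem reduces selection to a lower bound on the local covariances.

**Theorem 1.** *Assume A1 and A2. Suppose that $1\le|S|\le k$ and that $E\gamma_\ell(U)^2\ge\Delta^2$ for all $\ell\in S$, where $0<\Delta\le1$. Put $\Gamma=2M/\Delta$. There are constants $a,C$, depending only on $(r,\theta)$, such that the following holds. If*
$$
\Gamma^Ck\log p\le n\le p,\qquad s^2=p\,\Gamma^{-2a},\qquad\lambda=\Delta/20,
$$
*then with probability at least $1-C/p$, problem (2) has a solution and every solution satisfies $\hat S=\tilde S=S$.*

The main task is to prove such a lower bound for all rules at once. Under A3, let $h_\beta$ be the orthonormal Hermite polynomials and put
$$
a_\beta(z)=E\{\eta(z+W)h_\beta(W)\}.
$$

**Definition 1.** The class $\mathcal F(k,d,\varepsilon)$ consists of the rules with $1\le|S|\le k$ that have the following property. For each $\ell\in S$ there are $u\in[0,1]^r$ and $\beta$ with
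$$\beta_\ell\ge1,\qquad|\beta|\le d,\qquad|a_\beta(m(u))|\ge\varepsilon.$$
For a fixed integer $c_0\ge2$, we write $\mathcal F_k=\mathcal F(k,c_0k,e^{-c_0k})$.

The definition only quantifies what it means for a variable to be informative. By completeness of the Hermite basis, every nonconstant rule with at most $k$ informative variables lies in some $\mathcal F(k,d,\varepsilon)$.

The class $\mathcal F_k$ contains Sobolev classes of the kind studied by Comminges and Dalalyan. Suppose that $E|\nabla\eta(X)|^2\le Vk$ and that $E\operatorname{Var}\{\eta(X)\mid U,X_{-\ell}\}\ge1/V$ for $\ell\in S$. These conditions read
$$\sum_\beta|\beta|\,Ea_\beta(m(U))^2\le Vk,\qquad\sum_{\beta_\ell\ge1}Ea_\beta(m(U))^2\ge1/V.$$
The terms with $|\beta|\le d=\lceil2V^2k\rceil$ thus contribute at least $1/(2V)$ to the second sum. At most $2^{k+d}$ of them are nonzero, so $\eta\in\mathcal F_k$ with $c_0$ depending only on $V$.

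For integers $1\le k\le p$ and $d\ge1$, and for $0<\varepsilon\le1$, set
$$
\Lambda=\binom{k+d}{d}\frac{\log p}{\varepsilon}.
$$

**Theorem 2.** *Assume A3 and A4. There are constants $C,p_0$, depending only on $r$ and the constants in A4, such that the following holds for $p\ge p_0$. With probability at least $1-3p^{-2}$ over the loadings, every $\eta\in\mathcal F(k,d,\varepsilon)$ satisfies A2 with $M=C\sqrt{k\log p}$, and*
$$
\min_{\ell\in S}\{E\gamma_\ell(U)^2\}^{1/2}\ge\Lambda^{-Cd}.
$$

Thus an effect of any degree forces an effect of degree one at some value of the factor. One event covers all supports and all rules, even when $r=1$. Combining the two theorems gives our main result.

**Corollary 1.** *Assume A3 and A4, and let $p\ge p_0$. There are a constant $C$ and tuning parameters, depending on the rule only through $(k,d,\varepsilon)$, such that on the event of Theorem 2,*
$$
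\inf_{\eta\in\mathcal F(k,d,\varepsilon)}P(\hat S=\tilde S=S\mid m)\ge1-C/p\qquad\text{whenever }\Lambda^{Cd}\le n\le p .
$$
*For $\mathcal F_k$, it suffices that $(2^k\log p)^{Ck}\le n\le p$, with $C$ also depending on $c_0$.*

For large $p$, the last range is nonempty when $k\le c\sqrt{\log p}$. If $k=o(\sqrt{\log p})$, then $p^{o(1)}$ observations and $p^{1+o(1)}$ operations suffice. For a fixed rule, no quantitative information about it is needed.

**Corollary 2.** *Assume A3, and let $m_1,m_2,\dots$ be an infinite sequence satisfying A4. With $a$ as in Theorem 1, take $s^2=p(2\log^2p)^{-2a}$ and $\lambda=1/(20\log p)$. There is a constant $C=C(r,\theta)$ such that almost every sequence of loadings has the following property. For every measurable rule with finite nonempty $S$,*
$$
P(\hat S=\tilde S=S\mid m)\to1\qquad\text{as }p\to\infty\text{ with }(\log p)^C\le n\le p .
$$

Neither the tuning nor the exponent depends on the rule or on the order of its interactions. The value of $p$ at which the convergence sets in does depend on the rule.

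We turn to optimality. A statistical query algorithm adaptively submits functions $\phi(u,x,y)\in[-1,1]$ and receives arbitrary numbers within $\tau$ of $E\phi(U,X,Y)$. We allow it to know $m$ and to use the factor in its queries. It *selects over* $\mathcal F_k$ if it outputs $S$ with probability at least $2/3$, for every $\eta\in\mathcal F_k$ and all valid answers.

**Theorem 3.** *Assume A3, and fix $r$, $\theta\in(0,1]$ and $M$. Let $m$ be any loading functions such that $[m_\ell]_\theta\le M$ for at least half of the indices $\ell$. Put $c=\theta/(400r)$. Let $p$ be sufficiently large in terms of $(r,\theta,M)$, and let $40\le k\le\log p$. Selecting over $\mathcal F_k$ requires at least $p^{k/64}$ queries in each of the following cases:*

*(a) $\tau\ge(2^k\log p)^{-ck}$;*

*(b) the loading functions are affine and $\tau\ge p^{-ck}$.*

Under A4, the hypothesis on $m$ holds with a constant $M$ with probability tending to one, since the seminorms $[\zeta_\ell]_\theta$ are finite, independent and identically distributed. A tolerance $\tau$ corresponds to about $\tau^{-2}$ observations, so part (a) matches Corollary 1 in both factors, $2^{\Theta(k^2)}$ and $(\log p)^{\Theta(k)}$. Polynomially many queries of inverse polynomial tolerance fail once $k/\sqrt{\log p}\to\infty$. For affine loadings, which include independent predictors, they fail once $k\to\infty$.

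The upper bound also holds within the query model. Partition $[0,1]^r$ into cells. For each cell, query $y\,h_\beta(x-m(u))$ times the indicator of the cell, clipped at $\pm T$ and divided by $T$. Clipping changes the conditional mean $a_\beta(m(u))$ by at most $1/T$, and this mean is Hölder in $u$ by Lemma 1 below. By Theorem 2, the indices $|\beta|=1$ identify $S$ with $p\Lambda^{O(d)}$ queries of tolerance $\Lambda^{-O(d)}$.

If all $|\beta|\le d$ are queried, Definition 1 shows that tolerance $\Lambda^{-O(1)}$ suffices. For $\mathcal F_k$, this is inverse polynomial up to $k=\log p$. The threshold $\sqrt{\log p}$ is therefore computational.

## 5 Illustration

In the interaction model (M4) of Kang and Shin, $X_\ell=z+W_\ell$ with $z=2U-1$ and $W_\ell$ uniform on $(-1,1)$. The rule is $\eta(x)=2\Phi(5x_1x_2)-1$, where $\Phi$ is the standard normal distribution function. Conditions A1 and A2 hold with $r=\theta=1$ and an absolute constant $M$.

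The rule is odd in $x_2$, and it is increasing in $x_1$ when $x_2>0$. Hence, for $0<z<1$,
$$
\gamma_1=\gamma_2=\frac14\int_{1-z}^{1+z}\int_{-1}^1w\,\eta(z+w,t)\,dw\,dt>0 .
$$
With the tuning of Theorem 1, selection is exact with probability $1-O(1/p)$ for $C\log p\le n\le p$. If the common summand is removed, then $z=0$ and both covariances vanish. The factor is what makes this interaction visible to the local fits.

## 6 Conclusion

Under a randomly perturbed factor model, gradient learning selects the variables of arbitrary sparse rules. Its sample size is optimal among efficient statistical query algorithms, up to the constant in the exponent.

The results have limits. Our exponents are large and have not been optimized, so they should not guide tuning in small samples. The lower bound concerns statistical query algorithms and the class $\mathcal F_k$. The proofs use independent errors and the logistic loss, and Theorem 2 uses Gaussian errors. Correlated errors and the hinge loss remain open.

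## Appendix

### Proof of Theorem 1

Put $h=\Gamma^{-a}$, $\pi_0=(h/M)^{r/\theta}$ and $\xi=\Delta/1000$. Since $\Gamma\ge2$, the quantities $M$, $1/\Delta$ and all constants are bounded by fixed powers of $\Gamma$. We fix $a$ in Step 1 and then take $C$ large. Each claim in Steps 1–3 holds for all indices simultaneously outside an event of probability $O(1/p)$. Sums over $i$ omit $i=j$, and $C'$ denotes an absolute constant.

*Step 1: ideal weights.* Let $\omega_{ij}=\exp\{-D(U_i,U_j)^2/2h^2\}$ and $v_{ij}=\omega_{ij}/\sum_{i'\ne j}\omega_{i'j}$.

Given $U_j$, the event $\|U_i-U_j\|_\infty\le(h/M)^{1/\theta}$ has probability at least $\pi_0$, and it implies $\omega_{ij}\ge1/2$. Chernoff's bound gives
$$
\sum_i\omega_{ij}\ge n\pi_0/8,\qquad\sum_iv_{ij}^2\le\max_iv_{ij}\le8/(n\pi_0).\tag{3}
$$
If $C\ge4a$, then $p^{-1/8}\le\sqrt h$. By A2, $\|U_i-U_j\|_\infty>2M\sqrt h$ then implies $\omega_{ij}\le e^{-1/(2h)}$. Therefore
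$$
M\sum_iv_{ij}\|U_i-U_j\|_\infty^\theta\le M(2M\sqrt h)^\theta+8M\pi_0^{-1}e^{-1/(2h)}\le\xi,\tag{4}
$$
provided $a$ is large enough in terms of $(r,\theta)$.

*Step 2: actual weights.* We use the observation of El Karoui (2010) that high-dimensional noise adds an almost constant amount to squared distances. For $i\ne j$,
$$
\frac{|x_i-x_j|^2}{p}=D(U_i,U_j)^2+\frac2p\{m(U_i)-m(U_j)\}^\top(W_i-W_j)+\frac{|W_i-W_j|^2}{p}.
$$
Given the factors, the middle term is sub-Gaussian with variance proxy at most $8M^2/p$. By Bernstein's inequality, the last term is within $C'\sqrt{\log p/p}$ of its mean. That mean does not depend on $(i,j)$, so it cancels on normalization.

Hence $|\log(w_{ij}/v_{ij})|\le C'Mh^{-2}\sqrt{\log p/p}\le1$. Also $|x_{i\ell}-m_\ell(U_j)|\le M+C'\sqrt{\log p}$. Since $p\ge\Gamma^C$,
$$
\sum_i|w_{ij}-v_{ij}|\,|x_{i\ell}-m_\ell(U_j)|\le C'M^2h^{-2}p^{-1/2}\log p\le\xi.\tag{5}
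$$

*Step 3: stochastic terms.* Given the factors, the variables $y_iW_{i\ell}$, $i=1,\dots,n$, are independent. They have means $\gamma_\ell(U_i)$ and uniformly bounded sub-Gaussian norms. By (3),
$$
\Big|\sum_iv_{ij}\{y_iW_{i\ell}-\gamma_\ell(U_i)\}\Big|\le C'\sqrt{\frac{\log p}{n\pi_0}}\le\xi.\tag{6}
$$

Let $\mathcal L_\ell$ be the affine functions of $x_{S\setminus\{\ell\}}$. Condition on the factors and on these coordinates of the sample. The $W_{i\ell}$ remain independent, centered and sub-Gaussian. By Sauer's lemma, the vectors $(\operatorname{sign}t(x_i))_i$ with $t\in\mathcal L_\ell$ take at most $(n+1)^{k+1}$ values, where $\operatorname{sign}0=1$.

For a standard logistic variable $T$, we have $\tanh(t/2)=E\operatorname{sign}(t-T)$. So $(\tanh(t(x_i)/2))_i$ lies in the convex hull of those sign vectors. A union bound gives
$$
\sup_{t\in\mathcal L_\ell}\Big|\sum_iv_{ij}\tanh\{t(x_i)/2\}W_{i\ell}\Big|\le C'\sqrt{\frac{k\log p}{n\pi_0}}\le\xi.\tag{7}
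$$

Since $|\gamma_\ell|\le1$, Hoeffding's inequality gives
$$
\|(\gamma_\ell(U_j))_j\|_n\ge\Delta/2,\qquad\ell\in S.\tag{8}
$$
Finally, $\Delta^2\le E\gamma_\ell(U)^2\le\operatorname{Var}Y$ for $\ell\in S$. Each label thus has probability at least $\Delta^2/4$, and we may assume that each occurs at least twice in the sample.

*Step 4: scores.* Fix $j$, $\ell$ and $t\in\mathcal L_\ell$, and put $e_i=y_i-\tanh\{t(x_i)/2\}$. We claim that
$$
\sum_iw_{ij}e_i=0\quad\Longrightarrow\quad\Big|\sum_iw_{ij}e_ix_{i\ell}-\gamma_\ell(U_j)\Big|\le7\xi\le\frac\Delta{100}.\tag{9}
$$
The hypothesis lets us replace $x_{i\ell}$ by $W_{i\ell}+m_\ell(U_i)-m_\ell(U_j)$. As $|e_i|\le2$, replacing $w$ by $v$ costs $2\xi$ by (5), and dropping the difference of the loadings costs $2\xi$ by (4). The remaining sum $\sum_iv_{ij}e_iW_{i\ell}$ is within $3\xi$ of $\gamma_\ell(U_j)$, by (7), (6) and (4). This proves (9).

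Note that $\gamma_\ell\equiv0$ for $\ell\notin S$. By (8) and the eigenvalue bounds on $\mathbf K$, any vector $G_\ell$ whose entries are within $\Delta/100$ of $\gamma_\ell(U_j)$ satisfies
$$
\|\mathbf KG_\ell\|_n\le0.02\Delta<2\lambda\quad(\ell\notin S),\qquad\|\mathbf KG_\ell\|_n\ge0.24\Delta>2\lambda\quad(\ell\in S).\tag{10}
$$
Since $|\bar y_j|<1$, we can apply (9) with the constant $t=2\operatorname{artanh}\bar y_j$. This gives $\tilde S=S$.

*Step 5: the convex program.* We use a primal–dual witness, as in Wainwright (2009). The objective is coercive, because $\mathbf K$ is invertible and both labels have positive weight at every $x_j$. So solutions exist.

Put $e_{ij}=y_i-\tanh(t_{ij}/2)$ and $G_{j\ell}=\sum_iw_{ij}e_{ij}x_{i\ell}$. The derivative of $L(y_it)$ at $t=t_{ij}$ is $-e_{ij}/2$. The KKT conditions are therefore $\sum_iw_{ij}e_{ij}=0$ for every $j$, together with
$$
\mathbf KG_\ell=2\lambda\boldsymbol\alpha_\ell/\|\boldsymbol\alpha_\ell\|_n\ \text{ if }\boldsymbol\alpha_\ell\ne0,\qquad\|\mathbf KG_\ell\|_n\le2\lambda\ \text{ if }\boldsymbol\alpha_\ell=0 .
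$$

Minimize (2) subject to $\boldsymbol\alpha_\ell=0$ for all predictors $\ell\notin S$. For such $\ell$, each local fit belongs to $\mathcal L_\ell$, so (9) and (10) give $\|\mathbf KG_\ell\|_n<2\lambda$. The restricted solution thus solves (2). By strict convexity of $L$, all solutions share the values $t_{ij}$, $i\ne j$, and hence the vectors $G_\ell$. Every solution therefore has $\hat S\subseteq S$.

Suppose a solution had $\boldsymbol\alpha_\ell=0$ for some $\ell\in S$. Its local fits would belong to $\mathcal L_\ell$, and (9) and (10) would give $\|\mathbf KG_\ell\|_n>2\lambda$. This contradicts the KKT conditions. ∎

### Proof of Theorem 2

We approximate $\gamma_\ell$ on a very small cell by a polynomial of degree $O(d)$ in the loadings. Inside that cell, the loadings still have enough independent randomness to avoid the near-zero sets of all such polynomials at once. Below, $c$ and $C$ depend only on $r$ and the constants in A4, and $\mathbf e_\ell$ is the $\ell$th unit multi-index.

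**Lemma 1.** *Let $\eta:\mathbb R^k\to[-1,1]$ be measurable and let $H(z)=E\eta(z+W)$ with $W\sim N(0,I_k)$. Then $H$ is entire and $a_\beta=\partial^\beta H/\sqrt{\beta!}$. The part of degree $j$ in the Taylor series of $v\mapsto a_\beta(z+v)$ has absolute value at most*
$$\{(|\beta|+1)^{1/2}|v|\}^j/\sqrt{j!}\,.$$
*In particular, $a_\beta$ is $(|\beta|+1)^{1/2}$-Lipschitz.*

*Proof.* The Hermite generating function gives
$$H(z+v)=E\{\eta(z+W)e^{v^\top W-|v|^2/2}\}=\sum_\beta a_\beta(z)v^\beta/\sqrt{\beta!},$$
and $\sum_\beta a_\beta(z)^2\le1$. Differentiating,
$$
a_\beta(z+v)=\sum_\kappa a_{\beta+\kappa}(z)\binom{\beta+\kappa}{\kappa}^{1/2}\frac{v^\kappa}{\sqrt{\kappa!}}.\tag{11}
$$
For $|\kappa|=j$ we have $\binom{\beta+\kappa}\kappa\le\binom{|\beta|+j}j\le(|\beta|+1)^j$. The bound follows from the Cauchy–Schwarz inequality and $\sum_{|\kappa|=j}v^{2\kappa}/\kappa!=|v|^{2j}/j!$. ∎

**Lemma 2.** *Let $Q$ be a polynomial of degree at most $q$ on $\mathbb R^k$, where $q\ge1$, and suppose that $\partial^\kappa Q(0)\ne0$. For $Z\sim N(0,I_k)$ and an absolute constant $C_0$,*
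$$
P\big\{|Q(Z)|\le(C_0q^{3/2}k^{1/2})^{-q}|\partial^\kappa Q(0)|\big\}\le1/2 .
$$

*Proof.* Write $\|Q\|^2=EQ(Z)^2$. Carbery and Wright (2001, Theorem 8) proved that $P\{|Q(Z)|\le t\|Q\|\}\le C'qt^{1/q}$ with $C'$ absolute.

The derivative $\partial^\kappa h_\beta$ equals $\{\beta!/(\beta-\kappa)!\}^{1/2}h_{\beta-\kappa}$ if $\kappa\le\beta$, and is zero otherwise. Every $h_\beta$ satisfies $|h_\beta(0)|\le1$. Since $Q$ has at most $(2k)^q$ Hermite coefficients, $|\partial^\kappa Q(0)|\le(2kq)^{q/2}\|Q\|$. Take $t=(2C'q)^{-q}$. ∎

**Lemma 3.** *Assume A4.*

*(i) For large $p$, with probability at least $1-2p^{-2}$, we have $\max_\ell[m_\ell]_\theta\le C\sqrt{\log p}$ and $D(u,v)\ge c\|u-v\|_\infty-p^{-1/8}$ for all $u,v$.*

*(ii) For $0<t\le1$, the covariance matrix of $\zeta_1$ at the points $u_0+(jt,0,\dots,0)$, $j=0,\dots,N$, has all eigenvalues at least $ct^{2\nu}$.*

*Proof.* Choose $\theta<\theta'<\min(\nu,1)$. For $\|t\|_\infty\le1$, the bounds on $\psi$ give
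$$
c|t|^2\le E\{\zeta_1(t)-\zeta_1(0)\}^2=2\int(1-\cos\omega^\top t)\psi(\omega)\,d\omega\le C|t|^{2\theta'}.
$$
By Kolmogorov's continuity theorem, $[\zeta_1]_\theta$ is finite. By Fernique's theorem, it has a Gaussian tail. A union bound gives the first assertion with failure probability at most $p^{-2}$.

Next, $D(u,v)^2$ is an average of independent, uniformly subexponential variables, and its mean is at least $c|u-v|^2$. Apply Bernstein's inequality to all pairs in a grid of mesh $p^{-1/\theta}$. With failure probability at most $p^{-2}$, all these pairs satisfy $D(u,v)\ge c|u-v|-C(\log p/p)^{1/4}$. Moving to the nearest grid points changes each side by at most $Cp^{-1}\sqrt{\log p}$. This proves (i).

For (ii), the quadratic form at a vector $b$ is $\int|\sum_jb_je^{\mathrm ijt\omega_1}|^2\psi(\omega)\,d\omega$. On $[-\pi/t,\pi/t]^r$ we have $\psi\ge ct^{r+2\nu}$, and the squared sum integrates to $(2\pi/t)^r|b|^2$. ∎

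We now prove the theorem. Let $B=\binom{k+d}d$, so that $B\ge k+d$. Since $\Lambda\ge2\log p$, we may take $\Lambda$ larger than any given constant. Define
$$
b=3\nu+\nu(\nu+4)/\theta+1,\qquad q_0=\lceil b\rceil+1,\qquad q=q_0d,
$$
$$
R=\Lambda^{-\nu-3},\quad J=\lceil\Lambda^{(\nu+4)/\theta}\rceil,\quad N=\lceil\Lambda^{q_0+3}\rceil,\quad\rho=\Lambda^{-\nu q_0-b},\quad\delta=\Lambda^{-2q-1}\rho^d .
$$
These choices give
$$
(JN)^{-\nu}\ge4^{-\nu}\Lambda\rho,\qquad R^q\le\delta,\qquad\delta\ge\Lambda^{-Cd}.\tag{12}
$$
The middle inequality is equivalent to $q\ge bd+1$.

*Step 1: a finite family of polynomials.* Let $\mathcal P$ consist of the polynomials $Q$ on $\mathbb R^k$ with the following properties:

- the degree is at most $q$, and all coefficients lie in $[-2,2]$;
- for some $\kappa$ with $|\kappa|<d$, we have $|\partial^\kappa Q(v)|\ge\varepsilon/2$ throughout the ball $|v|\le R$.

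A monomial of degree at most $q$ is a product of $q_0$ monomials of degree at most $d$, so there are at most $B^{q_0}$ of them. Divide the coefficient space into cubes of side $\delta B^{-q_0}$, and choose one element of $\mathcal P$ from each cube that meets $\mathcal P$. The resulting deterministic set $\mathcal N\subset\mathcal P$ approximates every element of $\mathcal P$ within $\delta$ on the unit ball. Moreover,
$$\log|\mathcal N|\le B^{q_0}\log(5B^{q_0}/\delta)\le\Lambda^{q_0+2}.$$

*Step 2: one cell, one support and one polynomial.* Divide $[0,1]^r$ into $J^r$ equal closed cubic cells. Fix a cell with lowest corner $u_0$, a set $T$ of $k$ coordinates, and $Q\in\mathcal N$. For $i=1,\dots,N$, put
$$u_i=u_0+(i/(JN),0,\dots,0),\qquad v_i=m_T(u_i)-m_T(u_0).$$
Call $i$ *bad* if $|v_i|\le R$ and $|Q(v_i)|\le3\delta$. We claim that all $i$ are bad with probability at most $2^{-N}$.

By Lemma 3(ii) and (12), the covariance matrix of $(m_T(u_i))_{i=0}^N$ dominates $\rho^2I$. In distribution, we can therefore write $m_T(u_i)=z_i+\rho Z_i$, where the $Z_i$ are independent standard Gaussian vectors, independent of $(z_i)_{i=0}^N$. Condition on $(z_i)$ and $Z_0$. Then $v_i=\xi_i+\rho Z_i$ with $\xi_i$ fixed, and $v_1,\dots,v_N$ are independent. It suffices to show that each $i$ is bad with conditional probability at most $1/2$.

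If $|\xi_i|>R$, the ball of radius $R$ lies in a half-space whose boundary passes through $\xi_i$. Hence $P(|v_i|\le R)\le1/2$.

If $|\xi_i|\le R$, the polynomial $Q(\xi_i+\rho\,\cdot)$ has a derivative at zero of size at least $\rho^d\varepsilon/2$. For large $p$,
$$C_0q^{3/2}k^{1/2}\le C_0q_0^{3/2}B^2\le\Lambda^2,\qquad3\delta\le\Lambda^{-2q}\rho^d\varepsilon/2.$$
Lemma 2 then gives $P\{|Q(v_i)|\le3\delta\}\le1/2$. This proves the claim.

*Step 3: the union bound.* There are at most $p^kJ^r\le e^{2\Lambda}$ choices of $T$ and the cell, and
$$e^{2\Lambda}|\mathcal N|2^{-N}\le e^{-\Lambda}\le p^{-2}.$$
On the event of Lemma 3(i), any two points $u,u'$ of a cell satisfy
$$
|m_T(u)-m_T(u')|\le C\sqrt{k\log p}\,J^{-\theta}\le R.\tag{13}
$$
Thus, with probability at least $1-3p^{-2}$, that event holds and
$$
\max_{1\le i\le N}|Q(v_i)|>2\delta\quad\text{for every }T,\text{ every cell and every }Q\in\mathcal P.\tag{14}
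$$
This event does not refer to a rule. We work on it from now on.

*Step 4: an arbitrary rule.* Let $\eta\in\mathcal F(k,d,\varepsilon)$, regarded as a function of a set $T\supseteq S$ of $k$ coordinates. For $\ell\in S$, we have $\gamma_\ell(u)=a_{\mathbf e_\ell}(m_T(u))$. Lemmas 1 and 3 give A2 with $M=C\sqrt{k\log p}\le\Lambda$.

Fix $\ell\in S$, and take $\beta$ and $u$ from Definition 1. Choose a cell containing $u$, and put $z=m_T(u_0)$. Let $Q$ be the Taylor polynomial of degree $q$ of $v\mapsto a_{\mathbf e_\ell}(z+v)$. We check that $Q\in\mathcal P$.

By (11), the coefficient of $v^\kappa$ in $Q$ is at most $\{(\kappa_\ell+1)/\kappa!\}^{1/2}\le\sqrt2$ in absolute value. The derivative $\partial^{\beta-\mathbf e_\ell}Q$ is a Taylor polynomial of $\sqrt{\beta!}\,a_\beta(z+\cdot)$. By (13) and Lemma 1, $|a_\beta(z)|\ge\varepsilon-\sqrt{d+1}\,R$. For $|v|\le R$, the nonconstant homogeneous parts of $a_\beta(z+v)$ have absolute values summing to at most $2\sqrt{d+1}\,R$. Therefore
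$$
|\partial^{\beta-\mathbf e_\ell}Q(v)|\ge\varepsilon-3\sqrt{d+1}\,R\ge\varepsilon/2\qquad(|v|\le R),
$$
and $Q\in\mathcal P$.

On the same ball, Lemma 1 and (12) bound the Taylor remainder by
$$\sum_{j>q}\frac{(\sqrt2R)^j}{\sqrt{j!}}\le\frac{\sqrt2R^{q+1}}{1-R}\le R^q\le\delta .$$
By (14), $|\gamma_\ell(u_i)|>\delta$ for some $i$. Since $[\gamma_\ell]_\theta\le\Lambda$, we have $|\gamma_\ell|\ge\delta/2$ on a set of volume at least $(\delta/2\Lambda)^{r/\theta}$. Hence
$$\{E\gamma_\ell(U)^2\}^{1/2}\ge\frac\delta2\Big(\frac\delta{2\Lambda}\Big)^{r/(2\theta)}\ge\Lambda^{-Cd}.\qquad∎$$

### Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 with $M=\Lambda$ and $\Delta=\Lambda^{-Cd}$. For $\mathcal F_k$, we have $d=c_0k$ and $\Lambda\le2^{(1+c_0)k}e^{c_0k}\log p$, which gives the stated form.

For Corollary 2, use the Borel–Cantelli lemma. Almost surely, for each $(k,d)$ and each rational $\varepsilon$, the conclusion of Theorem 2 holds for all large $p$. Every rule in the corollary belongs to one of these countably many classes. Its functions $\gamma_\ell$, $\ell\in S$, are therefore nonzero, and they do not depend on $p$. For large $p$, Theorem 1 applies with $M=\log p$, $\Delta=1/\log p$ and $k\le\log p$. ∎

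### Proof of Theorem 3

It suffices to treat $\tau$ equal to the stated bound. For many supports, we construct a rule that nearly vanishes to high order along the whole set $m([0,1]^r)$.

*Step 1: a space of rules.* For $|S|=k$ and $I\subseteq S$, put
$$\varphi_I(w)=\prod_{\ell\in I}\sin w_\ell\prod_{\ell\in S\setminus I}\cos w_\ell,\qquad\partial_I=\prod_{\ell\in I}\partial_\ell.$$
The span $\mathcal T_S$ of the $\varphi_I$ has dimension $2^k$. Each $\eta\in\mathcal T_S$ satisfies
$$
\eta(z+w)=\sum_{I\subseteq S}\partial_I\eta(z)\varphi_I(w).\tag{15}
$$
Suppose that $\sup|\eta|=1$. Then $|\partial_I\eta|\le1$, because $\partial_\ell$ acts on $\mathcal T_S$ as a shift by $\pi/2$.

We check that $\eta\in\mathcal F_k$ with support $S$. Since $\sum_I\varphi_I^2=1$, (15) and the Cauchy–Schwarz inequality show that at every $z$ some $I$ has $|\partial_I\eta(z)|\ge2^{-k/2}$. Also $a_\beta=e^{-k/2}\partial^\beta\eta/\sqrt{\beta!}$, and $\partial_\ell^2\eta=-\eta$ for $\ell\in S$. Given $\ell\in S$, let $\beta$ be the indicator of $I$, with $2\mathbf e_\ell$ added if $\ell\notin I$. Then
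$$\beta_\ell\ge1,\qquad|\beta|\le k+1,\qquad|a_\beta(z)|\ge(2e)^{-k/2}/\sqrt2\ge e^{-k},$$
as required.

*Step 2: deep zeros.* Call $z$ a *deep zero* of $\eta$ if $\partial_I\eta(z)=0$ for all $|I|\le k/4$. This imposes at most $\sum_{j\le k/4}\binom kj\le2^{0.82k}$ linear conditions. Since $0.82+1/6<1$, any collection of at most $2^{k/6}$ points can be made deep zeros of some $\eta\in\mathcal T_S$ with $\sup|\eta|=1$.

Suppose that $z$ is within $\rho\le1$ of a deep zero in the maximum norm on $\mathbb R^S$. If $|I|\le k/8$ and $|I'|>k/4$, then $\partial_I\varphi_{I'}$ contains at least $k/8$ sine factors. Expanding by (15) at the deep zero gives $|\partial_I\eta(z)|\le2^k\rho^{k/8}$ for $|I|\le k/8$.

Since sine is odd, $\varphi_I(W)$ is orthogonal to $h_\beta(W)$ unless $I\subseteq\operatorname{supp}\beta$. Applying (15) at $z$ and the triangle inequality, we obtain
$$
\Big\{\sum_{|\operatorname{supp}\beta|\le k/8}a_\beta(z)^2\Big\}^{1/2}\le\sum_{|I|\le k/8}|\partial_I\eta(z)|\le(4^8\rho)^{k/8}.\tag{16}
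$$

*Step 3: placing the zeros.* We seek a set $\mathcal G$ of at least $\sqrt p$ coordinates and, for each $k$-subset $S\subseteq\mathcal G$, a rule $\eta_S\in\mathcal T_S$ with $\sup|\eta_S|=1$, such that every $m_S(u)$ is within $\rho$ of a deep zero of $\eta_S$. We use only coordinates with $[m_\ell]_\theta\le M$. Constants $C$ now depend on $(r,\theta,M)$.

In the first construction, $\mathcal G$ contains all these coordinates. Divide $[0,1]^r$ into $\lfloor2^{k/(6r)}\rfloor^r$ equal cells, and place deep zeros at the images under $m_S$ of their centers. This gives $\rho_1=C2^{-k\theta/(6r)}$.

In the second construction, consider the functions $m_\ell-m_\ell(0)$. They lie in a Hölder ball, which is covered by $\exp(C\rho^{-r/\theta})$ uniform balls of radius $\rho$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). With $\rho_2=C(\log p)^{-\theta/r}$, at most $\sqrt p/2$ balls are needed. One of them contains at least $\sqrt p$ of the functions, and we let $\mathcal G$ be their indices.

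Every $m_S(u)$ is then within $\rho_2$ of the line $\{m_S(0)+t(1,\dots,1):t\in\mathbb R\}$. On this line, each $\partial_I\eta$ is a trigonometric polynomial in $t$ of degree at most $k$. Deep zeros at $2k+1$ distinct values of $t\in[0,2\pi)$ therefore make every point of the line a deep zero. Step 2 permits this, because $2k+1\le2^{k/6}$ for $k\ge40$.

In case (a), the better of the two constructions gives
$$\rho\le\sqrt{\rho_1\rho_2}\le C(2^k\log p)^{-\theta/(12r)}.$$
For large $p$, the right side of (16) is then at most $(2^k\log p)^{-\theta k/(192r)}\le\tau/2$.

In case (b), the functions $m_\ell-m_\ell(0)$ lie in a bounded subset of an $r$-dimensional space. The second construction then works with $\rho=Cp^{-1/(2r)}$, and the right side of (16) is at most $p^{-k/(32r)}\le\tau/2$.

*Step 4: counting queries.* We follow the orthogonality argument of Blum et al. (1994). Let $E_S$ denote expectation under $\eta_S$, and $E_0$ expectation under $\eta\equiv0$. For a query $\phi$, expand
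$$
\tfrac12\{\phi(u,m(u)+w,1)-\phi(u,m(u)+w,-1)\}=\sum_\beta b_\beta(u)h_\beta(w).
$$
Then $\sum_\beta Eb_\beta(U)^2\le1$ and $E_S\phi-E_0\phi=\sum_\beta E\{b_\beta(U)a_\beta(m(U))\}$. By Step 3 and the Cauchy–Schwarz inequality,
$$
|E_S\phi-E_0\phi|\le\frac\tau2+\Big\{\sum_{\operatorname{supp}\beta\subseteq S,\ |\operatorname{supp}\beta|>k/8}Eb_\beta(U)^2\Big\}^{1/2}.
$$

Draw $S$ uniformly among the $k$-subsets of $\mathcal G$. A fixed set of more than $k/8$ coordinates lies in $S$ with probability at most $(k/|\mathcal G|)^{k/8}\le p^{-k/32}$. By Markov's inequality, $E_0\phi$ is an invalid answer with probability at most $4\tau^{-2}p^{-k/32}$.

Let the oracle answer $E_0\phi$ whenever that is valid, and $E_S\phi$ otherwise. Fix the random seed of an algorithm that makes at most $N$ queries. Its queries and its output under the answers $E_0\phi$ do not depend on $S$. Averaging over $S$ and the seed, its success probability is at most
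$$4N\tau^{-2}p^{-k/32}+\binom{|\mathcal G|}{k}^{-1}.$$
The last term is at most $1/6$, so success probability $2/3$ forces $N\ge\tau^2p^{k/32}/8$.

For large $p$, the condition $k\le\log p$ implies $2^k\log p\le p$. Hence $\tau^2\ge p^{-k/200}$ in both cases, and $N\ge p^{k/64}$. ∎
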